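# A short proof of the complexity classification of efficiency under interval costs and interval weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Hladík introduced six concepts of efficiency for multiobjective linear programs with interval costs and positive interval weights. He classified the complexity of testing them, both at a nondegenerate basic solution and at an arbitrary feasible solution. We give a short proof of the whole classification. The characterizations follow from convexity and two elementary facts about boxes. All P-hardness and co-NP-hardness statements follow from one encoding of a Boolean circuit, in which costs and weights are interchangeable. No hardness result from interval analysis is used, and the hard instances have integer data of absolute value at most 4.

**Keywords** Multiobjective linear programming · Interval analysis · Weighted scalarization · Computational complexity

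## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $C\in\mathbb R^{p\times n}$. A vector of weights $\lambda>0$ turns the problem of maximizing the $p$ criteria $Cx$ over $Ax\le b$ into the linear program

$$\max\ \lambda^TCx\quad\text{subject to}\quad Ax\le b. \tag{1}$$

Suppose that $C$ is only known to lie in an interval matrix $\boldsymbol C=[\underline C,\overline C]$, and $\lambda$ in a box $\boldsymbol\lambda=[\underline\lambda,\overline\lambda]$ with $\underline\lambda>0$. Efficiency for interval costs has been studied since Bitran (1980), and Hladík (2012) proved that testing it for all $C\in\boldsymbol C$ is co-NP-hard. The model with interval weights is due to Hladík (2023).

**Six concepts of efficiency.** A feasible solution $x^*$ is called (I)-, …, (VI)-efficient if the statement "$x^*$ is optimal in (1)" holds under the corresponding quantification in Table 1. The following classification is the main result of Hladík (2023, Tables 1 and 3).

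**Theorem 1** *For rational data with $\underline\lambda>0$, the complexity of testing a given feasible solution $x^*$ is as stated in Table 1. For fixed $p$, testing (IV)- and (V)-efficiency is polynomial at every feasible solution.*

**Table 1** Complexity of the six tests. P-completeness is with respect to log-space reductions.

| Case | Quantification | Nondegenerate basic $x^*$ | Arbitrary feasible $x^*$ |
|---|---|---|---|
| (I) | $\exists\lambda\in\boldsymbol\lambda\ \exists C\in\boldsymbol C$ | P-complete | P-complete |
| (II) | $\exists\lambda\in\boldsymbol\lambda\ \forall C\in\boldsymbol C$ | P-complete | co-NP-complete |
| (III) | $\forall C\in\boldsymbol C\ \exists\lambda\in\boldsymbol\lambda$ | co-NP-complete | co-NP-complete |
| (IV) | $\forall\lambda\in\boldsymbol\lambda\ \exists C\in\boldsymbol C$ | co-NP-complete | co-NP-complete |
| (V) | $\exists C\in\boldsymbol C\ \forall\lambda\in\boldsymbol\lambda$ | P-complete | co-NP-complete |
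| (VI) | $\forall\lambda\in\boldsymbol\lambda\ \forall C\in\boldsymbol C$ | strongly polynomial | co-NP-complete |

The original proof, the only one known to us, uses four reductions for the basic case. The reduction for (III) starts from the theorem of Hladík (2012) and needs a bound on the encoding length of small weights. The one for (IV) starts from the NP-complete system $|Mx|\le e$, $e^T|x|>1$ and introduces a large constant. Two more start from linear feasibility and give P-hardness. The last column of the table relies on Hladík (2012) again.

We replace all of these by one construction. If $C$ is diagonal with diagonal $\gamma$, then the scalarized cost $\operatorname{diag}(\gamma)\lambda$ is symmetric in $\gamma$ and $\lambda$. We let one of the two vectors carry the inputs of a circuit and the other the values of its gates. This gives co-NP-hardness of (III), and exchanging the two vectors gives that of (IV). Circuits without inputs give P-hardness, and a few added sign constraints give the remaining cases. We also prove the characterization of (III) by a short interpolation, in place of two applications of the Farkas lemma and the solvability theory of interval inequalities.

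Several ingredients are borrowed. The characterizations are those of Hladík (2023), up to notation, and the proofs of the easy ones remain close to his. The interpolation follows the idea behind the existence theorem of Rohn (1991). Writing gates as linear inequalities is the textbook way to prove P-completeness of linear programming (Greenlaw et al. 1995; the result is due to Dobkin et al. 1979). Hardness of general $\forall\exists$ linear systems is also known (Subramani 2007), and Poss et al. (2026) prove co-NP-completeness of two-stage robust linear programming. Our contribution is the single instance that serves every hardness claim in Table 1.

**Roadmap.** Section 2 treats nondegenerate basic solutions, and Sect. 3 illustrates the reduction. Section 4 completes the proof for arbitrary feasible solutions.

**Notation.** Inequalities and absolute values are entrywise. The vector of ones is $e$, and the $j$th unit vector is $e_j$. Subscripts $c$ and $\Delta$ denote midpoints and radii. We write $C_s:=C_c+C_\Delta\operatorname{diag}(s)$ for $s\in\{\pm1\}^n$. The vertices of $\boldsymbol\lambda$ are $\lambda_s:=\lambda_c+\operatorname{diag}(s)\lambda_\Delta$ for $s\in\{\pm1\}^p$.

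**Results used.** We use the optimality condition (2) below, polynomial solvability of linear programming, and the fact that Gaussian elimination is strongly polynomial (see Schrijver 1998). The only other results cited in the proofs are the two classical theorems on circuits stated in Sect. 2.7 and Helly's theorem, stated in Sect. 4.

## 2 Efficiency of a basic solution

Let $\hat A$ consist of the rows of $A$ that are active at $x^*$, and let $\mathcal N:=\{\hat A^Ty;\ y\ge0\}$ be the normal cone. By linear programming duality,

$$x^*\text{ is optimal in (1)}\iff C^T\lambda\in\mathcal N. \tag{2}$$

A condition $c\in\mathcal N$ counts as a linear constraint, with auxiliary variables $y$. In this section $x^*$ is a nondegenerate basic solution. Thus $\hat A$ is square and nonsingular, and $\mathcal N=\{c;\ Dc\ge0\}$ with $D:=(\hat A^{-1})^T$. Propositions 2, 4 and 5 do not use this assumption.

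We need two facts about boxes.

**(B1)** For $\lambda>0$, the set $\{C^T\lambda;\ C\in\boldsymbol C\}$ is the box $[\underline C^T\lambda,\overline C^T\lambda]$. Its midpoint is $C_c^T\lambda$, its radius is $C_\Delta^T\lambda$, and its vertices are the points $C_s^T\lambda$. Indeed, the $j$th entry of $C^T\lambda$ is an increasing linear function of the $j$th column of $C$ alone.

**(B2)** For a matrix $H$ and a box $\boldsymbol z$, we have $Hz\ge0$ for all $z\in\boldsymbol z$ if and only if $Hz_c-|H|z_\Delta\ge0$. Indeed, the latter vector lists the minima of the entries of $Hz$.

Put $G:=DC_c^T-|D|C_\Delta^T$. Together, (B1) and (B2) show that for $\lambda>0$,

$$DC^T\lambda\ge0\ \text{ for all }C\in\boldsymbol C\iff G\lambda\ge0. \tag{3}$$

### 2.1 Case (I): $\exists\lambda\ \exists C$

**Proposition 2** *The point $x^*$ is (I)-efficient if and only if there are $c\in\mathcal N$ and $\lambda\in\boldsymbol\lambda$ with $\underline C^T\lambda\le c\le\overline C^T\lambda$.*

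**Proof** Combine (2) and (B1). □

### 2.2 Case (II): $\exists\lambda\ \forall C$

**Proposition 3** *The point $x^*$ is (II)-efficient if and only if $G\lambda\ge0$ for some $\lambda\in\boldsymbol\lambda$.*

**Proof** Combine (2) and (3). □

### 2.3 Case (III): $\forall C\ \exists\lambda$

**Proposition 4** *The point $x^*$ is (III)-efficient if and only if for each $s\in\{\pm1\}^n$ there is $\lambda\in\boldsymbol\lambda$ with $C_s^T\lambda\in\mathcal N$.*

**Proof** Necessity is clear. For sufficiency, call $C\in\boldsymbol C$ *good* if $C^T\lambda\in\mathcal N$ for some $\lambda\in\boldsymbol\lambda$. Let $C^0$ and $C^1$ arise from $C$ by moving its $j$th column to the lower and the upper bound, respectively. Suppose that both are good, with weights $\lambda^0$ and $\lambda^1$. There are $\alpha,\beta\ge0$ such that

$$C^T\lambda^0=(C^0)^T\lambda^0+\alpha e_j,\qquad C^T\lambda^1=(C^1)^T\lambda^1-\beta e_j .$$

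Choose $t\in[0,1]$ with $(1-t)\alpha=t\beta$. Then

$$C^T\big((1-t)\lambda^0+t\lambda^1\big)=(1-t)(C^0)^T\lambda^0+t(C^1)^T\lambda^1\in\mathcal N,$$

so $C$ is good. Hence, if $C$ is not good, then $C^0$ or $C^1$ is not good. Repeating this step for $j=1,\dots,n$, we reach a matrix $C_s$ that is not good. □

### 2.4 Case (IV): $\forall\lambda\ \exists C$

**Proposition 5** *The point $x^*$ is (IV)-efficient if and only if for each $s\in\{\pm1\}^p$ there is $c\in\mathcal N$ with $\underline C^T\lambda_s\le c\le\overline C^T\lambda_s$.*

**Proof** By (B1), we must decide whether every $\lambda\in\boldsymbol\lambda$ admits $c\in\mathcal N$ with $\underline C^T\lambda\le c\le\overline C^T\lambda$. The vectors $\lambda$ that do form a convex set, so it suffices to test the vertices. □

### 2.5 Case (V): $\exists C\ \forall\lambda$

**Proposition 6** *The point $x^*$ is (V)-efficient if and only if there are $C\in\boldsymbol C$ and $W\in\mathbb R^{n\times p}$ with*

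$$DC^T\lambda_c\ge W\lambda_\Delta,\qquad -W\le DC^T\le W.$$

**Proof** By (B2), we seek $C\in\boldsymbol C$ with $DC^T\lambda_c\ge|DC^T|\lambda_\Delta$. Since $\lambda_\Delta\ge0$, the best choice of $W$ is $|DC^T|$. □

### 2.6 Case (VI): $\forall\lambda\ \forall C$

**Proposition 7** *The point $x^*$ is (VI)-efficient if and only if $G\lambda_c-|G|\lambda_\Delta\ge0$.*

**Proof** By (3), we need $G\lambda\ge0$ for all $\lambda\in\boldsymbol\lambda$. Apply (B2). □

These propositions give all the upper bounds for a nondegenerate basic solution. Cases (I), (II) and (V) each require one linear program. In cases (III) and (IV), a sign vector $s$ certifies a negative answer and is verified by one linear program. For fixed $p$, all sign vectors in case (IV) can be tried. Case (VI) requires one matrix inversion and $\mathcal O(pn^2)$ further operations.

### 2.7 Hardness

A *circuit* has nodes $1,\dots,p$, the last of which is the output. Node 1 is the constant *false*. Every other node is an input or a gate. A gate $g$ has predecessors $i,j<g$, possibly equal, and it is true exactly when both are false. Such NOR gates express negation, conjunction and disjunction by local replacement.

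Call a circuit *valid* if its output is true for every assignment of the inputs. Deciding validity is co-NP-hard (Cook 1971). For circuits without inputs it is the circuit value problem, which is P-hard under log-space reductions (Ladner 1975; Greenlaw et al. 1995).

Encode *false* by 1 and *true* by 2. For every gate $g$ with predecessors $i,j$, take the inequalities

$$c_g+c_i\le3c_1,\qquad c_g+c_j\le3c_1,\qquad c_g+c_i+c_j\ge4c_1. \tag{4}$$

Add $c_p\ge2c_1$, and write the whole system as $Mc\ge0$ with $M\in\mathbb Z^{k\times p}$. Define three subsets of $\mathbb R^p$:

- the box $\boldsymbol u$, with entries $[1,2]$ at the inputs and $1$ elsewhere;
- the box $\boldsymbol v$, with entries $[1,2]$ at the gates and $1$ elsewhere;
- the cone $\mathcal K$ of nonnegative vectors that vanish outside the gates.

**Lemma 8** *The following are equivalent:*

*(a) the circuit is valid;*

*(b) for each $u\in\boldsymbol u$ there is $v\in\boldsymbol v$ with $M(u+v-e)\ge0$;*

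*(c) for each $u\in\boldsymbol u$ there is $d\in\mathcal K$ with $M(u+d)\ge0$.*

**Proof** Let $c_1=1$, $c_i,c_j\in\{1,2\}$ and $c_g\ge1$. If $c_i=c_j=1$, then (4) is equivalent to $c_g=2$. Otherwise it is equivalent to $c_g=1$. The vertices $u$ of $\boldsymbol u$ are the assignments of the inputs. By induction on the nodes, for such a vertex and for $d\in\mathcal K$, the vector $c=u+d$ satisfies all inequalities (4) if and only if it lists the values of the nodes. The inequality $c_p\ge2c_1$ then says that the output is true. This proves (c) ⇒ (a).

Under (a), the values of the gates provide a suitable $v\in\boldsymbol v$ for each vertex $u$. The vectors $u$ that admit a suitable $v$ form a convex set, so (b) follows. Finally, (b) ⇒ (c) holds with $d:=v-e$. □

Now take the program with variables $x\in\mathbb R^p$ and $z\in\mathbb R^k$,

$$\max\ (\gamma_1x_1,\dots,\gamma_px_p)\quad\text{subject to}\quad x\le M^Tz,\ \ z\le0, \tag{5}$$

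where $\gamma$ ranges over a positive box $\boldsymbol\gamma$. Its interval cost matrix is $(\operatorname{diag}(\boldsymbol\gamma)\mid0)$, and the point to be tested is the origin. The constraint matrix is square and triangular with unit diagonal, so the origin is a nondegenerate basic solution. Its normal cone is $\{(y,\,w-My);\ y,w\ge0\}$. The scalarized cost is $(c,0)$, where $c=\operatorname{diag}(\gamma)\lambda>0$. Hence

$$\text{the origin is optimal}\iff M\operatorname{diag}(\gamma)\lambda\ge0. \tag{6}$$

**Proposition 9** *At a nondegenerate basic solution, testing (III)- and (IV)-efficiency is co-NP-hard, and testing (I)-, (II)- and (V)-efficiency is P-hard.*

**Proof** For $u\in\boldsymbol u$ and $v\in\boldsymbol v$ we have

$$\operatorname{diag}(u)v=\operatorname{diag}(v)u=u+v-e,$$

because in every coordinate one of the factors equals 1. By (6), statement (b) of Lemma 8 is therefore exactly

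- (III)-efficiency of the origin when $(\boldsymbol\gamma,\boldsymbol\lambda)=(\boldsymbol u,\boldsymbol v)$;
- (IV)-efficiency of the origin when $(\boldsymbol\gamma,\boldsymbol\lambda)=(\boldsymbol v,\boldsymbol u)$.

Both instances can be written down in logarithmic space, which proves co-NP-hardness.

If the circuit has no inputs, then $\boldsymbol u=\{e\}$. In the first instance the costs are then fixed, so (I) and (II) coincide with (III). In the second the weights are fixed, so (V) coincides with (IV). This proves P-hardness. □

The same instances without inputs give the two refinements in Hladík (2023, Propositions 10 and 11). In the first, the substitution $x'=x-M^Tz$ yields an identity constraint matrix and the real cost matrix $(I_p\mid M^T)$. In the second, $\lambda=e$, so the criteria may be added up to a single interval criterion of weight 1.

## 3 Example

Let node 2 be an input, and let the gates be $3=\mathrm{NOR}(2,2)$, $4=\mathrm{NOR}(2,3)$ and $5=\mathrm{NOR}(4,4)$. This circuit is valid. With $c_1=1$, the system $Mc\ge0$ consists of $c_5\ge2$ and

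$$\begin{aligned}
&c_3+c_2\le3,\quad c_3+2c_2\ge4,\\
&c_4+c_2\le3,\quad c_4+c_3\le3,\quad c_4+c_2+c_3\ge4,\\
&c_5+c_4\le3,\quad c_5+2c_4\ge4.
\end{aligned}$$

For $u=(1,t,1,1,1)^T$ with $t\in[1,2]$, the choice $v=(1,1,3-t,1,2)^T$ makes $c=u+v-e$ a solution. No single $v$ works for all $t$, since $t=1$ forces $v_3=2$ and $t=2$ forces $v_3=1$.

With $u$ as costs and $v$ as weights, the origin of (5) is thus (III)-efficient but not (II)-efficient. With the roles exchanged, it is (IV)-efficient but not (V)-efficient.

## 4 Extension to an arbitrary feasible solution

Let $x^*$ now be any feasible solution. Cases (I), (III) and (IV) are already settled, since Propositions 2, 4 and 5 hold for every $x^*$ and the lower bounds of Proposition 9 carry over. Three cases remain.

**Proposition 10** *The point $x^*$ is*

- *(II)-efficient if and only if the sets $\{\lambda\in\boldsymbol\lambda;\ C_s^T\lambda\in\mathcal N\}$, $s\in\{\pm1\}^n$, have a common point;*
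- *(V)-efficient if and only if the sets $\{C\in\boldsymbol C;\ C^T\lambda_s\in\mathcal N\}$, $s\in\{\pm1\}^p$, have a common point;*
- *(VI)-efficient if and only if $C_{s'}^T\lambda_s\in\mathcal N$ for all $s\in\{\pm1\}^p$ and $s'\in\{\pm1\}^n$.*

**Proof** Since $\mathcal N$ is convex, a linear map sends a box into $\mathcal N$ if and only if it sends the vertices there. Apply this to the box in (B1) for (II), to $\boldsymbol\lambda$ for (V), and to both in turn for (VI). □

For fixed $p$, the condition for (V) is a linear system of polynomial size.

**Proposition 11** *Testing (II)-, (V)- and (VI)-efficiency of an arbitrary feasible solution is co-NP-complete.*

**Proof** For (VI), a pair $(s,s')$ certifies a negative answer. For (II) and (V) we use the theorem of Helly (1923): a finite family of convex sets in $\mathbb R^r$ with empty intersection has a subfamily of at most $r+1$ sets with empty intersection. Thus at most $p+1$ sign vectors certify a negative answer for (II), and at most $pn+1$ do so for (V). Each of these certificates is verified by one linear program.

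For hardness, add to (5) the constraints $x_g\ge0$ for all gates $g$. The normal cone at the origin becomes

$$\{(y-d,\,w-My);\ y,w\ge0,\ d\in\mathcal K\}.$$

For $c>0$, it contains $(c,0)$ if and only if $M(c+d)\ge0$ for some $d\in\mathcal K$. Statement (c) of Lemma 8 is therefore exactly (II)-efficiency, and also (VI)-efficiency, when $(\boldsymbol\gamma,\boldsymbol\lambda)=(\boldsymbol u,\{e\})$. It is exactly (V)-efficiency when $(\boldsymbol\gamma,\boldsymbol\lambda)=(\{e\},\boldsymbol u)$. □

This completes the proof of Theorem 1. For (II) and (V) at a general solution, Hladík (2023) lists co-NP-completeness but argues only hardness. Helly's theorem supplies the membership in co-NP.

## 5 Conclusion

All lower bounds in Table 1 come from program (5), with the inputs of a circuit placed either in the costs or in the weights. At a nondegenerate vertex, the existentially quantified vector evaluates the gates. At the degenerate vertex of Sect. 4, the multipliers of the added constraints do this instead, which explains why three more cases become intractable there. All data in the reductions are integers of absolute value at most 4, so every co-NP-completeness statement in the table holds in the strong sense.
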